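\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\PT}{PT}

\title{State-Wise Separation: Exact Tests and Sharp Power Bounds\\ for Data-Driven Extensions of Survival Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a survival trial is extended on the strength of interim data that predict death, the usual adaptive log-rank tests can exceed their level. Patient-wise separation prevents this by ignoring the deaths of first-stage patients after the planned end of the trial. Methods based on Markov models use these deaths, but restrict the data that may be inspected. We ask how much any method can recover.

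We consider balanced two-arm trials with entry in cohorts, no drop-out and one interim analysis, in which the planned log-rank test is kept unless the trial is extended. For the hypothesis that the course of disease has the same law in both arms of each cohort, we construct a test that permutes outcomes among patients in the same interim state. Its level is exact in finite samples under every adaptation rule, provided that the state summarizes the prognostic content of the interim record. This is automatic if the state is the whole record.

Against local proportional hazards alternatives that reweight the law of the data through the survival outcome alone, no test with uniform error control is asymptotically more powerful, whatever the rule. The optimal power is explicit. In Markov models with many states and sufficiently varied random death intensities, each occupied state costs the information of one patient. For the marginal hypothesis on overall survival, with no model assumption and with laws that may differ between cohorts, patient-wise separation is itself optimal in this sense at every illness-death model with positive intensities and exactly recorded progression times.
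\end{abstract}

\noindent {\bf KEY WORDS:} Adaptive design; Conditional error; Log-rank test; Multi-state model; Permutation test

\section{Introduction}\label{sec:intro}

The number of patients and the length of follow-up of a clinical trial are chosen when little is known about the treatment. Confirmatory adaptive designs allow these choices to be revised after an unblinded interim analysis \citep{BK94,PH95}. In the conditional error approach of \citet{MS01}, the planned test is carried out if nothing is changed. Otherwise it is replaced by a test with the same conditional rejection probability under the null hypothesis. The rule behind the change need not be stated in advance.

For overall survival (OS), \citet{SM01} and \citet{W06} obtained adaptive tests from the independent increments of the log-rank statistic. \citet{BP04} observed that this argument breaks down when the investigator sees other data on patients who are still alive. A progression, for example, predicts a later death and hence a part of the next increment. The conditional error then depends on the unknown joint law of death and of everything that was inspected.

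One response avoids modelling this law. Patient-wise separation \citep{JSJ11,IS12} fixes in advance the date at which the first-stage patients are evaluated. Any interim data may then be used, but later deaths of these patients are lost to the test. \citet{M16} include those deaths and raise the critical value enough to guard against an investigator who could foresee them. This costs power even when the design is left unchanged.

A second response describes the inspected data by a small number of categories or states. \citet{BBB18} treat categorical surrogates. \citet{D23} compare patients in the same state of a Markov multi-state model and obtain asymptotic tests of the joint law of several endpoints. \citet{SD25}, whose paper is our starting point, construct tests of marginal hypotheses on OS in the Markov illness-death model. They aim to exhaust the level and to use all deaths. They also point out that their method does not admit the complete interim data, and that each further endpoint calls for a larger multi-state model. This suggests two questions. How far can the state space be enlarged before the late deaths are lost again? And is their loss under patient-wise separation a defect of that method, or is it unavoidable? The work cited above constructs particular tests and gives no bound that applies to all tests.

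We answer these questions for balanced two-arm trials with entry in cohorts, no drop-out and one interim analysis. The trial may be extended in follow-up, in recruitment or in both, and the planned log-rank test is used if it is not extended. The law of the data may differ between cohorts. Our results are as follows.
\begin{itemize}
\item[(i)] For the hypothesis of equal laws of the course of disease, a conditional permutation test, which we call \emph{state-wise separation}, has exact level under every adaptation rule. It requires that the future depend on the interim record only through a chosen state, which may be the record itself. Every test that exhausts the level under all rules and all such laws has the same conditional structure (Theorem~\ref{thm:exact}).
\item[(ii)] At every fixed law with continuous OS distribution, this test is asymptotically optimal, simultaneously for all adaptation rules. Late deaths add power only for patients whose interim state has positive probability (Theorem~\ref{thm:fixed}).
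\item[(iii)] For the marginal hypothesis on OS without a model assumption, patient-wise separation is optimal if, at almost every death time, a continuously distributed interim record has positive conditional probability. Progression times alone are enough for this (Theorem~\ref{thm:os}).
\item[(iv)] In Markov models with a growing number of states and sufficiently varied random death intensities, state-wise separation remains optimal on average over the intensities. If $N$ living patients occupy $K$ states, the usable fraction of their within-state information is asymptotically $1-\E K/\E N$ (Theorem~\ref{thm:many}).
\end{itemize}
In (ii)--(iv), the competitors are all tests whose asymptotic level holds uniformly over null laws and rules. Power is evaluated at local proportional hazards alternatives that reweight the law of the data through the survival outcome alone.

Several ingredients are known. Matching conditional errors after further conditioning is the device of \citet{TSM07} and \citet{IS12}. Permutation tests for adaptive trials are studied by \citet{PGP14} and \citet{FZG24}, and the converse in (i) adapts the completeness argument of \citet{LS49}. In (ii) and (iii) we replace a continuous law by a large random table, as is done in impossibility results for distribution-free inference \citep{B20}; see also \citet{SP20} and \citet{K22}. The loss of one observation per stratum is familiar from \citet{NS48}, and completeness plays a similar role in semiparametric mixture models \citep{V96}. Our contribution is to show that freedom of adaptation forces these losses on every test, and to determine their exact size.

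Section~\ref{sec:notation} sets up the notation. Section~\ref{sec:joint} contains (i) and (ii), Section~\ref{sec:os} contains (iii), and Section~\ref{sec:many} contains (iv). Section~\ref{sec:discussion} discusses the scope of the results. All proofs are given in the Appendices.

\section{General Aspects and Notation}\label{sec:notation}

Cohort $j$ enters at calendar time $a_j$ and has $n_j$ patients in each arm. We put $\epsilon_i=1$ if patient $i$ receives the control treatment and $\epsilon_i=-1$ otherwise. The unblinded interim analysis takes place at time $t_1$. Cohorts with $a_j<t_1$ form stage~1 and the others form stage~2.

A \emph{design} $d$ consists of a finite set $J_d$ of cohorts and an end time $\tau_d$. It follows cohort $j\in J_d$ for the time $c_{jd}\coloneqq\tau_d-a_j>0$. The planned design $d=0$ contains all stage~1 cohorts and has $\tau_0>t_1$. Countably many \emph{extensions} are available, each with $J_d\supseteq J_0$ and $\tau_d\ge\tau_0$. A test for design $d$ is a $[0,1]$-valued measurable function of the data available at $\tau_d$.

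The course of patient $i$ is a pair $(V_i,Y_i)$ in a product of standard Borel spaces. The \emph{interim record} $V_i$ is everything known about the patient at $t_1$, and is constant in stage~2. The variable $Y_i$ describes the subsequent course. The protocol fixes a measurable summary $X_i=\chi(V_i)$, the \emph{interim state}, which shows at least whether the patient has died and when. The time $T_i<\infty$ from entry to death is a function of $(X_i,Y_i)$. The spaces and maps may depend on the cohort. Patients are independent, and identically distributed within each cohort and arm. The state is meant to satisfy
\begin{equation}\label{eq:markov}
Y_i \text{ and } V_i \text{ are conditionally independent given } X_i.
\end{equation}
If the record is the path of a multi-state process and $X_i$ is the current state of a living patient, then \eqref{eq:markov} follows from the Markov property. If $X_i=V_i$, it always holds.

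Let $\F$ be generated by all interim records. An \emph{adaptation rule} is a family of $\F$-measurable probabilities $\xi_d$ with sum one. If the test $\phi_d$ is used under design $d$, the overall rejection probability is $\E\sum_d\xi_d\phi_d$. The tests are fixed without knowledge of the rule.

Let $\hat\Lambda_j$ be the Nelson--Aalen estimator for OS from both arms of cohort $j$, and let $n\coloneqq\sum_{j\in J_0}n_j$. The log-rank statistic of design $d$, stratified by cohort, is
\begin{equation}\label{eq:logrank}
U_d\coloneqq\frac{1}{2\sqrt n}\sum_{j\in J_d}\sum_{i\in j}\epsilon_i\bigl\{I(T_i\le c_{jd})-\hat\Lambda_j(T_i\wedge c_{jd})\bigr\}.
\end{equation}
Large values favour the experimental treatment.

Suppose that a finite group acts on the data, that $U$ is a statistic, and that $A\in[0,1]$ is an invariant statistic. Let $p_>$ and $p_=$ be the proportions of group elements that increase $U$ and that leave it unchanged. The permutation test of level $A$ is
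\[
\PT(U,A)\coloneqq\min\bigl\{1,\max\{0,(A-p_>)/p_=\}\bigr\}.
\]
Its average over each orbit is $A$. Throughout, $\alpha\in(0,1)$, and the \emph{planned test} is $\phi_0\coloneqq\PT(U_0,\alpha)$ for the group that permutes death times within cohorts. It satisfies $\E\phi_0=\alpha$ whenever the two arms of each cohort have the same OS distribution.

\section{Adaptive Testing of Hypotheses on the Course of Disease}\label{sec:joint}

\subsection{The Null Hypothesis}

We first consider the hypothesis of no treatment effect,
\[
H_0:\quad\text{in each cohort, $(V_i,Y_i)$ has the same law in both arms, and this law satisfies \eqref{eq:markov}.}
\]
No smoothness is assumed, and the law may differ between cohorts.

\subsection{The Test Statistic}

A \emph{stratum} consists of the patients of one cohort who share an interim state, regardless of their arm. In particular, each stage~2 cohort is one stratum. Consider the group that permutes the $Y_i$ within strata and leaves $V_i$ and $\epsilon_i$ in place. We write $\overline{\varphi}$ for the average of a statistic $\varphi$ over this group.

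Such a permutation exchanges the death times of patients with equal length of follow-up. Hence $\overline{\phi_0}$ and the permutation distribution of $U_d$ can be computed at time $\tau_d$. We use $\overline{\phi_0}$ as the conditional error, and we use the log-rank statistic $U_d$ of all observed deaths as the final statistic.

\subsection{A Two-Stage Adaptive Test of $H_0$}

The \emph{state-wise separation test} uses $\psi_0\coloneqq\phi_0$ if the design is unchanged. Under an extension $d$ it uses
\begin{equation}\label{eq:test}
\psi_d\coloneqq\PT\bigl(U_d,\overline{\phi_0}\bigr),
\end{equation}
with permutations within strata.

\begin{theorem}\label{thm:exact}
For all sample sizes the following hold.
\begin{itemize}
\item[(a)] $\E\sum_d\xi_d\psi_d=\alpha$ for every adaptation rule and every law in $H_0$.
\item[(b)] Let the planned test $\phi_0$ be supplemented by tests $\phi_d$ for the extensions. If $\E\sum_d\xi_d\phi_d=\alpha$ for every adaptation rule and every law in $H_0$, then $\overline{\phi_d}=\overline{\phi_0}$ for every $d$ and every data set.
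\end{itemize}
\end{theorem}

Thus exhaustion of the level leaves only the choice of a rejection region within each orbit. For instance, if all states are distinct and there is no stage~2, then part (b) gives $\phi_d=\phi_0$. We next drop the requirement of exhaustion and also admit competitors that are only asymptotically valid.

\subsection{Power under the Contiguous Alternatives}\label{sec:power}

Fix one extension, labelled $d=1$, and write $\xi$ for the probability of choosing it. The entry and end times are fixed, and $n_j/n\to\mu_j\in(0,\infty)$ as $n\to\infty$. We suppress $n$ in the notation for tests and rules.

Let $P_j$ be a fixed null law for cohort $j$. We assume that its OS distribution function $F_j$ is continuous with $F_j(c_{j1})<1$, and put $\Lambda_j\coloneqq-\log(1-F_j)$. The log-rank scores and variances are
\[
s_{jd}\coloneqq I(T\le c_{jd})-\Lambda_j(T\wedge c_{jd}),\qquad
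\sigma_d^2\coloneqq\frac12\sum_{j\in J_d}\mu_jF_j(c_{jd}),
\]
with $s_{j0}\coloneqq0$ for $j\notin J_0$. We write $s_j\coloneqq(s_{j0},s_{j1})$ and assume $\sigma_0>0$.

For $\gamma>0$, the \emph{contiguous alternative} gives patient $i$ in cohort $j$ the density
\begin{equation}\label{eq:alt}
\omega_i^{\,I(T_i\le c_{j1})}\exp\bigl\{-(\omega_i-1)\Lambda_j(T_i\wedge c_{j1})\bigr\},\qquad
\omega_i\coloneqq\exp\Bigl(\frac{\epsilon_i\gamma}{2\sqrt n}\Bigr),
\end{equation}
with respect to $P_j$. The OS hazard ratio during follow-up is then $\exp(-\gamma/\sqrt n)$. The conditional law of all other data, given the censored survival outcome, is unchanged. We write $\E_\gamma$ for expectations under \eqref{eq:alt}.

A sequence of tests $\phi_1$ is \emph{uniformly valid} on a class $\mathcal P$ of null laws if
\begin{equation}\label{eq:valid}
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \sup_\xi\ \E_P\bigl[\xi\phi_1+(1-\xi)\phi_0\bigr]\le\alpha .
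\end{equation}
This includes every procedure that controls its level in finite samples. We call a uniformly valid sequence $\psi_1$ \emph{optimal} for $\mathcal P$ if every uniformly valid sequence $\phi_1$ satisfies, for every $\gamma>0$,
\begin{equation}\label{eq:optimal}
\limsup_{n\to\infty}\ \sup_\xi\ \E_\gamma\bigl[\xi(\phi_1-\psi_1)\bigr]\le0 .
\end{equation}
The expectation in \eqref{eq:optimal} is the difference in overall power under the rule $\xi$. The competitor may use all recorded data and may be tailored to $P_j$ and $\gamma$.

For a positive semidefinite matrix $\Gamma=(\Gamma_{de})_{d,e\in\{0,1\}}$ and $z\coloneqq\Phi^{-1}(1-\alpha)$, define
\begin{equation}\label{eq:beta}
\beta(\Gamma)\coloneqq\Phi\Bigl(\gamma\sigma_0+\gamma\,\frac{\sqrt{\Gamma_{00}\Gamma_{11}}-\Gamma_{01}}{\sigma_0}-z\Bigr).
\end{equation}
The planned test has limiting power $\Phi(\gamma\sigma_0-z)$, so the middle term is the gain from extending. The contribution of stage~2 to $\Gamma$ will always be
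\[
\Gamma^{(2)}\coloneqq\frac12\sum_{j\in J_1:\ a_j\ge t_1}\mu_j\Cov(s_j).
\]

\begin{theorem}\label{thm:fixed}
Let the fixed laws $P_j$ be as above and satisfy \eqref{eq:markov}. Then the state-wise separation test is optimal for $H_0$. Moreover, $\E_\gamma\psi_1\to\beta(\Gamma)$, where
\begin{equation}\label{eq:gammafixed}
\Gamma=\Gamma^{(2)}+\frac12\sum_{j:\ a_j<t_1}\mu_j\sum_{x:\ P_j(X=x)>0}P_j(X=x)\,\Cov(s_j\mid X=x).
\end{equation}
\end{theorem}

Only atoms of the state distribution appear in \eqref{eq:gammafixed}. Suppose that no assumption is made, so that $X=V$, and that every record contains a continuous measurement. Then $\Gamma=\Gamma^{(2)}$, and the limiting power gains nothing from the late deaths of stage~1 patients. The proof also shows that, for $X=V$, the theorem remains true if the complete course is assumed to have the same law in all cohorts.

\subsection{Application to the Illness-Death Model}\label{sec:idm}

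Let the record consist of the observed times of progression and death. Under the Markov assumption, the living patients of a cohort form two strata, progression-free and progressed, and both enter \eqref{eq:gammafixed}. Without an assumption we take $X=V$. The progression-free patients still form one stratum, but the progressed patients are separated by their progression times and drop out of \eqref{eq:gammafixed}. The difference between the two values of $\beta$ is the power that \eqref{eq:markov} buys.

The formula is simplest when progression does not in fact change the death intensity. Let $\ell$ be the expected number of deaths in the planned trial. Let $\ell_d$ be the expected number of deaths between $t_1$ and $\tau_d$ among the patients who contribute to $\Gamma$. For a hazard ratio $\omega$, \eqref{eq:beta} becomes
\[
\Phi\Bigl(\frac{|\log\omega|}{2}\cdot\frac{\ell-\ell_0+\sqrt{\ell_0\ell_1}}{\sqrt\ell}-z\Bigr).
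\]
Take one cohort, $\alpha=0.025$ and $\omega=0.75$. Suppose that 50 deaths are expected by the interim analysis, 250 by the planned end and 400 by the extended end, and that half of the living patients have progressed at $t_1$. The planned power is then 62\%. The optimal power after extension is 82\% with the two Markov states and 73\% without an assumption. It falls back to 62\% if a continuous baseline measurement is also visible and no assumption is made about it.

\section{Adaptive Testing of Hypotheses on OS}\label{sec:os}

\subsection{The Null Hypothesis}

A treatment may affect progression without affecting survival. A claim about OS alone therefore requires a test of
\[
H_0^{OS}:\quad\text{in each cohort, $T_i$ has the same distribution in both arms.}
\]
Nothing else is assumed. Since $H_0\subset H_0^{OS}$, the upper bound on power in Theorem~\ref{thm:fixed} also applies to tests of $H_0^{OS}$. However, permutation within states need not be valid under $H_0^{OS}$.

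\subsection{A Two-Stage Adaptive Test of $H_0^{OS}$}

Let $\psi_d^{PW}$ be the test \eqref{eq:test} with each stage~1 patient placed in a separate stratum. This is a permutation version of the patient-wise separation test of \citet{IS12}.

\begin{theorem}\label{thm:os}
The tests $\psi_d^{PW}$ have overall rejection probability exactly $\alpha$ for every adaptation rule and every law in $H_0^{OS}$. Let the fixed laws $P_j$ be as in Section~\ref{sec:power}, and suppose that in each stage~1 cohort
\begin{equation}\label{eq:pi}
\pi_j(T)\coloneqq P_j(V\text{ is not an atom of its law}\mid T)>0\quad\text{almost surely}.
\end{equation}
Then $\psi_1^{PW}$ is optimal for $H_0^{OS}$, and $\E_\gamma\psi_1^{PW}\to\beta(\Gamma^{(2)})$.
\end{theorem}

Condition \eqref{eq:pi} holds in an illness-death model with positive intensities, because every death after the interim analysis may have been preceded by a progression before it. The true law may well be Markov. What matters is that the test may not rely on this. In the example of Section~\ref{sec:idm}, no uniformly valid test of $H_0^{OS}$ improves asymptotically on the planned power.

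\section{Adaptive Hypothesis Testing in Markovian Models with Many States}\label{sec:many}

\subsection{The Model}

Under a fixed law, a state is eventually shared by many patients or occupied by at most one. If more and more variables are included in a multi-state model, the intermediate case arises. We now let the state space depend on $n$.

In stage~1 cohort $j$, a patient occupies one of finitely many transient states $x$ with probability $p_{jx}$, and leaves it only by death. We assume $\max_xp_{jx}\to0$. The data consist of this state and the censored death time. The interim state is $x$ for a living patient and the death time for a deceased one. Up to the in-study time $u_j\coloneqq t_1-a_j$, all states have the same fixed bounded death intensity, and $q_j$ denotes the probability of surviving to $u_j$. On $[u_j,c_{j1}]$, state $x$ has death intensity $\theta_{jx}$. Stage~2 cohorts have fixed laws as in Section~\ref{sec:power}.

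To express that the prognosis of a state is not known beforehand, we draw the $\theta_{jx}$ independently from fixed laws $\Pi_j$ on $C[u_j,c_{j1}]$, and assume:
\begin{itemize}
\item[(R)] The support of $\Pi_j$ has non-empty interior in the supremum norm, and its members take values in one compact subinterval of $(0,\infty)$.
\end{itemize}
An example is a Brownian motion with a normal starting value, conditioned to stay in a positive band. The band may be arbitrarily narrow.

Each draw, used for both arms, is a Markov model in $H_0$. Let $\mathcal P^M$ be the class of models with intensities in these supports. The alternative \eqref{eq:alt} is formed with the OS cumulative hazard of the drawn model. In this section, $\E$ and $\E_\gamma$ include the average over the draw. Tests, and the rules in \eqref{eq:optimal}, may depend on $p_{jx}$ and $\Pi_j$ but not on the draw. The scores $s_j$ and variances $\sigma_d^2$ are defined from the average OS distribution $F_j$.

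\subsection{Power under the Contiguous Alternatives}

Let $N_j$ be the number of patients in cohort $j$ who are alive at the interim analysis, and let $K_j$ be the number of states that they occupy. Write $\Cov_\theta$ for the covariance in a living patient with intensity $\theta$.

\begin{theorem}\label{thm:many}
Assume (R), and suppose that $\rho_j\coloneqq\lim_{n\to\infty}(1-\E K_j/\E N_j)$ exists for each stage~1 cohort. Then the state-wise separation test is optimal for $\mathcal P^M$, and hence for $H_0$. Moreover, $\E_\gamma\psi_1\to\beta(\Gamma)$, where
\begin{equation}\label{eq:gammamany}
\Gamma=\Gamma^{(2)}+\frac12\sum_{j:\ a_j<t_1}\mu_j\,q_j\,\rho_j\int\Cov_\theta(s_j)\,\Pi_j(d\theta).
\end{equation}
\end{theorem}

For $k$ equally likely states with $\E N_j/k\to\lambda\in[0,\infty]$, we obtain
\[
\rho_j=1-\frac{1-e^{-\lambda}}{\lambda},
\]
with the limiting values at $\lambda=0$ and $\lambda=\infty$. For $\lambda=1$, $2$ and $10$, this is $0.37$, $0.57$ and $0.90$. In a trial with a single cohort, the gain term in \eqref{eq:beta} is proportional to $\rho_j$.

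The transition thus occurs when the number of states is of the order of the sample size. If $k/n\to0$, all within-state information is usable. If $k/n\to\infty$, the optimal power is that of patient-wise separation, although the Markov assumption is true and the test may rely on it.

\section{Discussion}\label{sec:discussion}

Markov methods and patient-wise separation correspond to the two ends of one scale. When the adaptation rule is unrestricted, late outcomes add power through comparisons between patients whom the investigator could not tell apart in prognosis. Theorems~\ref{thm:fixed} and~\ref{thm:many} show that, in their settings, these comparisons are all that a uniformly valid test can use.

For the marginal hypothesis on OS, Theorem~\ref{thm:os} shows that something must be given up in order to improve on patient-wise separation. One may impose a model, restrict the inspected data or prespecify the rule, all of which \citet{SD25} do for their tests of OS alone. One may accept a loss of power in the planned design, as \citet{M16} do. One may also settle for error control that is asymptotic at each law separately. Our bounds do not apply to such procedures.

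The null laws that yield the bounds in Theorems~\ref{thm:fixed} and~\ref{thm:os} are irregular, since a continuous measurement encodes the future of the patient. A smoothness assumption would exclude them, but the trial data cannot. The proof of Theorem~\ref{thm:many} uses only Markov models with bounded intensities. The converse statements other than Theorem~\ref{thm:fixed} with $X=V$ use the freedom of the law to vary between cohorts. This freedom plays no role in a trial with a single cohort.

We have assumed common entry times within cohorts and complete follow-up, and have not considered shortening the trial. Optimality of the log-rank statistic in \eqref{eq:test} refers to the alternatives \eqref{eq:alt}; other effects on the intermediate states may call for other statistics. The numerical values above are evaluations of the limiting formula, and we have not studied power in small samples. The optimum in Section~\ref{sec:many} without condition (R), and the best trade-off between planned and extended power, remain to be determined.

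\appendix
\section*{Appendices}

\section{Finite-Sample Properties of the Tests}\label{app:finite}

\subsection{Proof of Theorem~\ref{thm:exact}}

(a) Under $H_0$ and given $\F$, the $Y_i$ are independent. By \eqref{eq:markov} and the equality of the arms, they are identically distributed within strata. The strata are determined by $\F$, so every integrable statistic satisfies
\begin{equation}\label{eq:invariance}
\E[\varphi\mid\F]=\E[\overline\varphi\mid\F].
\end{equation}
By construction, $\overline{\psi_d}=\overline{\phi_0}$. Hence $\E[\xi_d\psi_d]=\E[\xi_d\phi_0]$, and summation over $d$ gives $\E\phi_0=\alpha$.

(b) Fix $d$ and a data set $(v_i,y_i)_i$ for the cohorts in $J_d$. Let $g(i)$ be the stratum of patient $i$ in this data set. Define a law for each cohort as follows. The record is uniform on the values $v_i$ found in the cohort. Given a record whose state is that of stratum $g$, the future follows an arbitrary probability vector $p_g$ on the values $y_i$ found in $g$. This law belongs to $H_0$.

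Take the rule that chooses $d$ if the interim records equal $\mathbf v=(v_i)_i$, and keeps the planned design otherwise. This event has positive probability. Since the rejection probability is $\alpha=\E\phi_0$, we get
\[
\sum_{\mathbf y'}(\phi_d-\phi_0)(\mathbf v,\mathbf y')\prod_ip_{g(i)}(y_i')=0
\]
for all choices of the $p_g$. The left side is a polynomial that is homogeneous in each $p_g$. It therefore vanishes on the whole positive orthant, and all its coefficients are zero. The coefficient of the monomial $\prod_ip_{g(i)}(y_i)$ is the sum of $\phi_d-\phi_0$ over the orbit of the given data set. \qed

\subsection{Proof of the Level of $\psi_d^{PW}$ in Theorem~\ref{thm:os}}

Under $H_0^{OS}$ and given all stage~1 courses, the stage~2 death times are independent and identically distributed within cohorts. The tests $\psi_d^{PW}$ and $\phi_0$ depend only on death times, and have the same average over permutations within stage~2 cohorts. Hence $\E[\xi_d\psi_d^{PW}]=\E[\xi_d\phi_0]$ for each $d$. \qed

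\section{Distributional Properties and Optimality of the Tests}\label{app:asymptotic}

We first prove five lemmas that apply to the settings of Theorems~\ref{thm:fixed}, \ref{thm:os} and~\ref{thm:many} together. In the setting of Theorem~\ref{thm:os}, stage~1 strata are single patients, $\psi_1$ means $\psi_1^{PW}$, and $\Gamma=\Gamma^{(2)}$. Unless stated otherwise, probabilities refer to the null law, which is random in the setting of Theorem~\ref{thm:many}. Let $\mathcal A$ be generated by this law and $\F$. The letter $C$ denotes constants that do not depend on $n$.

For a stratum $g$, let $m_g$ be its size and $e_g\coloneqq\sum_{i\in g}\epsilon_i$ its imbalance. Let $s(i)\in\mathbb R^2$ be the score vector $s_j$ of patient $i$, which is bounded. Let $W_g\coloneqq\Cov(s(i)\mid\mathcal A)$ for $i\in g$. Define
\[
S\coloneqq\frac1{2\sqrt n}\sum_i\epsilon_is(i),\qquad
B\coloneqq\overline S=\frac1{2\sqrt n}\sum_g\frac{e_g}{m_g}\sum_{i\in g}s(i),\qquad
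R\coloneqq S-B,
\]
with components indexed by $d=0,1$. With $\tilde\epsilon_i\coloneqq\epsilon_i-e_g/m_g$ for $i\in g$, we have
\begin{equation}\label{eq:R}
R=\frac1{2\sqrt n}\sum_i\tilde\epsilon_i\bigl\{s(i)-\E[s(i)\mid\mathcal A]\bigr\},\qquad
\Gamma_n\coloneqq\Cov(R\mid\mathcal A)=\frac1{4n}\sum_g\Bigl(m_g-\frac{e_g^2}{m_g}\Bigr)W_g .
\end{equation}
Given the law, $S$ is a sum of independent terms of order $n^{-1/2}$. It is centred because the arms are balanced. Hoeffding's lemma for $S$, Jensen's inequality for $B$ and the Cauchy--Schwarz inequality for $R$ give
\begin{equation}\label{eq:moments}
\sup_n\E\bigl[e^{v\cdot S}+e^{v\cdot B}+e^{v\cdot R}\bigr]<\infty\qquad\text{for all }v\in\mathbb R^2 .
\end{equation}

\begin{lemma}\label{lem:variance}
$\Gamma_n\to\Gamma$ in probability.
\end{lemma}

\begin{proof}
A stage~2 cohort has $m_g=2n_j$ and $e_g=0$, so these cohorts contribute $\Gamma^{(2)}$ in the limit. Single patients contribute zero. This settles the setting of Theorem~\ref{thm:os}.

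In the other settings, condition on the law. Adding or removing a patient changes $m_g-e_g^2/m_g$ by at most $4$. Changing one patient's state thus changes $\Gamma_n$ by $O(1/n)$. By the Efron--Stein inequality, its entries have conditional variance $O(1/n)$.

Given the unordered states in cohort $j$, the arms form a uniformly random balanced assignment. Hence
\begin{equation}\label{eq:df}
\E\Bigl[m_g-\frac{e_g^2}{m_g}\,\Big|\,\text{unordered states}\Bigr]=\frac{2n_j}{2n_j-1}\,(m_g-1).
\end{equation}
Up to $o_P(1)$, cohort $j$ therefore contributes $\frac12\mu_j\sum_xr_xW_x$ to $\Gamma_n$. Here the sum runs over the atoms, $m_x$ is the number of patients in state $x$, and $r_x\coloneqq\E(m_x-1)_+/(2n_j)$.

For a fixed law, $0\le r_x\le P_j(X=x)$ and $r_x\to P_j(X=x)$. Dominated convergence gives \eqref{eq:gammafixed}. In the setting of Theorem~\ref{thm:many}, the weights are deterministic and satisfy
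\[
\sum_xr_x=\frac{\E N_j-\E K_j}{2n_j}\to q_j\rho_j,\qquad \sum_xr_x^2\le\max_xp_{jx}\to0 .
\]
The $W_x$ are bounded, independent and identically distributed. Chebyshev's inequality gives \eqref{eq:gammamany}.
\end{proof}

\begin{lemma}\label{lem:clt}
The permutation distribution of $R$ converges weakly to $\mathcal N(0,\Gamma)$ in probability. Moreover, $(B,R)$ converges in distribution to a pair of independent centred normal vectors with covariance matrices $\Sigma-\Gamma$ and $\Gamma$, where $\Sigma_{00}=\Sigma_{01}=\sigma_0^2$ and $\Sigma_{11}=\sigma_1^2$.
\end{lemma}

\begin{proof}
We use the device of \citet{H52}. Let $R'$ and $R''$ be obtained from \eqref{eq:R} by two independent uniform permutations of the coefficients within strata, giving $\tilde\epsilon_i'$ and $\tilde\epsilon_i''$. Given $\mathcal A$ and the permutations, $(R',R'')$ is a sum of independent centred terms of order $n^{-1/2}$. Both vectors have covariance $\Gamma_n$, and their cross-covariance is
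\[
\frac1{4n}\sum_gW_g\sum_{i\in g}\tilde\epsilon_i'\tilde\epsilon_i''.
\]
Given $\mathcal A$, the inner sums are independent and centred. They vanish for $m_g=1$, and otherwise have variance $(\sum_{i\in g}\tilde\epsilon_i^2)^2/(m_g-1)\le2m_g$. So the cross-covariance is $o_P(1)$. By Lindeberg's theorem and Lemma~\ref{lem:variance}, $R'$ and $R''$ converge jointly to independent $\mathcal N(0,\Gamma)$ vectors.

For bounded continuous $f$, the first two moments of $\overline{f(R)}$ are $\E f(R')$ and $\E[f(R')f(R'')]$. Thus $\overline{f(R)}$ converges in $L^2$ to the mean of $f$ under $\mathcal N(0,\Gamma)$, which is the first claim. As $B$ is invariant, \eqref{eq:invariance} gives
\[
\E e^{\mathrm i(u\cdot B+v\cdot R)}=e^{-v^\top\Gamma v/2}\,\E e^{\mathrm iu\cdot B}+o(1).
\]
By taking $u=v$, we see that the second claim follows once $S$ converges to $\mathcal N(0,\Sigma)$.

For a fixed law, this is the central limit theorem. The form of $\Sigma$ holds because $s_{jd}$ is a counting process martingale evaluated at $c_{jd}$. In the setting of Theorem~\ref{thm:many}, the drawn OS distribution function has mean $F_j$ and pointwise variance at most $\max_xp_{jx}$. By monotonicity, it converges to $F_j$ uniformly on $[0,c_{j1}]$ in probability. The scores have bounded variation, so the covariance of $S$ given the law converges to $\Sigma$. Lindeberg's theorem again applies.
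\end{proof}

If $\Gamma_{00}>0$, then $\Gamma_{11}>0$, because $s_{j0}$ is almost surely a function of $s_{j1}$. In this case put $r\coloneqq(\Gamma_{00}/\Gamma_{11})^{1/2}$, and otherwise put $r\coloneqq0$. Define
\[
Z\coloneqq B_0+rR_1,\qquad L\coloneqq\exp\bigl(\gamma S_1-\gamma^2\sigma_1^2/2\bigr).
\]
By Lemma~\ref{lem:clt}, $Z$ converges in distribution to $\mathcal N(0,\sigma_0^2)$.

\begin{lemma}\label{lem:representation}
The likelihood ratio $L_n$ of \eqref{eq:alt} satisfies $\E|L_n-L|\to0$. Furthermore,
\[
\psi_1=I(Z>z\sigma_0)+o_P(1)\qquad\text{and}\qquad\E_\gamma\psi_1\to\beta(\Gamma).
\]
\end{lemma}

\begin{proof}
Condition on the law and the unordered death times in each cohort. The arms then form a uniformly random balanced assignment. So $U_d-S_d$ is conditionally centred, with variance at most $C\max_j\sup_{[0,c_{j1}]}|\hat\Lambda_j-\Lambda_j|^2=o_P(1)$. Thus $U_d=S_d+o_P(1)$. The same argument applies with the cumulative hazard of the drawn law in place of $\hat\Lambda_j$.

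Expanding $\omega_i$ in \eqref{eq:alt} now gives
\[
\log L_n=\gamma S_1-\frac{\gamma^2}{8n}\sum_j\sum_{i\in j}\Lambda_j(T_i\wedge c_{j1})+o_P(1)=\log L+o_P(1).
\]
Both $L_n$ and its limit in distribution have mean one, so $L_n$ is uniformly integrable. With \eqref{eq:moments}, this proves the first claim.

The argument of Lemma~\ref{lem:clt}, with whole cohorts as strata and conditioning on the law only, shows that $\phi_0=I(S_0>z\sigma_0)+o_P(1)$. Randomly permuted data have the same law as the original data. Hence the permutation distribution of $U_d-B_d$ within strata converges to $\mathcal N(0,\Gamma_{dd})$ in probability.

Suppose that $\Gamma_{00}>0$. The limiting distribution functions are continuous, so the convergence is uniform, and
\[
\overline{\phi_0}=\Phi\bigl((B_0-z\sigma_0)/\sqrt{\Gamma_{00}}\bigr)+o_P(1).
\]
Since $B_0$ is tight, the critical value for $U_1$ in \eqref{eq:test} is $B_1+(z\sigma_0-B_0)/r+o_P(1)$. This gives the representation of $\psi_1$.

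If $\Gamma_{00}=0$, then $R_0=o_P(1)$ and $\phi_0=I(B_0>z\sigma_0)+o_P(1)$. This indicator is invariant and $\overline{\psi_1}=\overline{\phi_0}$. Hence its $L^1$ distances to $\psi_1$ and to $\phi_0$ are equal, and the representation holds again.

Finally, the limiting covariance of $Z$ and $S_1$ is $\sigma_0^2-\Gamma_{01}+\sqrt{\Gamma_{00}\Gamma_{11}}$. Le Cam's third lemma yields the power \eqref{eq:beta}.
\end{proof}

The next lemma is the only place where the validity of a competitor is used.

\begin{lemma}\label{lem:rule}
Let $\phi_1$ be uniformly valid on $\mathcal P\subseteq H_0^{OS}$, and let the law be drawn at random from $\mathcal P$. Let $G_n\ge0$ be uniformly integrable functions of the drawn law and the interim records. Then
\[
\limsup_{n\to\infty}\ \sup_\xi\ \E\bigl[\xi G_n(\phi_1-\phi_0)\bigr]\le0 .
\]
\end{lemma}

\begin{proof}
Since $\E_P\phi_0=\alpha$, condition \eqref{eq:valid} says that $\sup_{P,\xi}\E_P[\xi(\phi_1-\phi_0)]\to0$. For each drawn law and each $b>0$, the quantity $\xi(G_n\wedge b)/b$ is an adaptation rule. Averaging over the draw proves the claim for $G_n\wedge b$. Now let $b\to\infty$ and use uniform integrability.
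\end{proof}

\begin{lemma}\label{lem:np}
Suppose that a sequence of tests $\phi_1$ satisfies
\begin{equation}\label{eq:star}
\limsup_{n\to\infty}\ \sup_\xi\ \E\bigl[\xi e^{v\cdot B}(\phi_1-\phi_0)\bigr]\le0\qquad\text{for every }v\in\mathbb R^2 .
\end{equation}
Then it satisfies \eqref{eq:optimal}.
\end{lemma}

\begin{proof}
For $t>0$, put $D_t\coloneqq\gamma R_1+t(B_0-z\sigma_0)$ and $M\coloneqq Le^{-D_t}$. Then $M$ is a positive constant times $\exp(\gamma B_1-tB_0)$. We decompose
\[
\E[\xi L(\phi_1-\psi_1)]=\E[\xi(L-M)(\phi_1-\psi_1)]+\E[\xi M(\phi_1-\phi_0)]+\E[\xi M(\phi_0-\psi_1)].
\]
All estimates below are uniform in $\xi$. By Lemma~\ref{lem:representation}, the left side differs from $\E_\gamma[\xi(\phi_1-\psi_1)]$ by $o(1)$. The third term is zero by \eqref{eq:invariance}, since $\xi M$ is invariant. The second is at most $o(1)$ by \eqref{eq:star}. In the first, we may replace $\psi_1$ by $I(Z>z\sigma_0)$, by Lemma~\ref{lem:representation} and \eqref{eq:moments}.

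If $r>0$, choose $t=\gamma/r$. Then $D_t=t(Z-z\sigma_0)$, so $L-M$ has the sign of $Z-z\sigma_0$. The integrand of the first term is then nonpositive, and the claim follows.

If $r=0$, that integrand can be positive only if $t|B_0-z\sigma_0|\le\gamma|R_1|$ and $R_1(B_0-z\sigma_0)\le0$. In this case $|D_t|\le\gamma|R_1|$. The first term is therefore at most
\[
\E\bigl[Le^{\gamma|R_1|}\,I(t|B_0-z\sigma_0|\le\gamma|R_1|)\bigr]+o(1).
\]
Here $B_0=Z$ has a continuous limit law. By \eqref{eq:moments} and the Cauchy--Schwarz inequality, the limit superior of this bound tends to zero as $t\to\infty$.
\end{proof}

The power formulas in the three theorems follow from Lemma~\ref{lem:representation}, and validity was shown in Appendix~\ref{app:finite}. It remains to verify \eqref{eq:star} for every uniformly valid competitor.

\subsection{Proof of Theorem~\ref{thm:fixed}}

For a stage~1 cohort, let $\mathcal D_j$ be the event that the patient is alive at $t_1$ in a state that is not an atom of $P_j$. Put $\tilde s(i)\coloneqq s(i)$ on $\mathcal D_j$ and for patients who have died by $t_1$. For all other patients, put $\tilde s(i)\coloneqq\E_{P_j}[s(i)\mid X_i]$. Let
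\[
\tilde B\coloneqq\frac1{2\sqrt n}\sum_i\epsilon_i\tilde s(i).
\]
States that are not atoms are almost surely occupied at most once. So only atoms contribute to $B-\tilde B$. By \eqref{eq:df}, the ratio $e_g^2/m_g$ has conditional mean at most one. Therefore
\[
\E|B-\tilde B|^2\le\frac Cn\,\E\sum_{g\text{ at an atom}}\frac{e_g^2}{m_g}
\le\frac Cn\sum_j\sum_x\min\{1,2n_jP_j(X=x)\}\to0
\]
by dominated convergence. Hoeffding's lemma bounds the exponential moments of $\tilde B$. It thus suffices to prove \eqref{eq:star} with $e^{v\cdot\tilde B}\wedge b$ in place of $e^{v\cdot B}$, for each $b>0$.

For each cohort with $P_j(\mathcal D_j)>0$, draw a table of $n^3$ independent courses from $P_j(\cdot\mid\mathcal D_j)$. Let $\hat P_j$ be its empirical law, and use
\[
P_j^*\coloneqq P_j(\,\cdot\cap\mathcal D_j^c)+P_j(\mathcal D_j)\,\hat P_j
\]
in both arms. The states in the table are almost surely distinct. On $\mathcal D_j$, the state therefore determines the entire course under $P_j^*$. This has two consequences. First, $P_j^*$ satisfies \eqref{eq:markov}, so the resulting law is in $H_0$. Second, $\tilde B$ is a function of the tables and the interim records. Lemma~\ref{lem:rule} applies with $G_n=e^{v\cdot\tilde B}\wedge b$.

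The probability that two patients use the same table entry is $O(1/n)$. Distinct entries are independent draws from $P_j(\cdot\mid\mathcal D_j)$. After averaging over the tables, the law of all courses is therefore within $O(1/n)$ in total variation of the original law. Since $G_n$ is a bounded function of the courses, the conclusion of Lemma~\ref{lem:rule} transfers to the original law, as required.

If $X=V$ and the complete course has the same law in all cohorts, we may instead use the empirical law of a single table of $n^3$ complete courses for all cohorts. Condition \eqref{eq:markov} is then void, and a record that is not an atom still identifies its table entry. The rest of the argument is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:os}}

For bounded, cohort-specific functions $h$ of the course, write
\[
S[h]\coloneqq\frac1{2\sqrt n}\sum_{i\text{ in stage }1}\epsilon_ih(V_i,Y_i).
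\]
These sums are centred and have bounded exponential moments. In the present setting, $v\cdot B=S[f]$ with $f=v\cdot s_j$ in cohort $j$. For $\eta>0$, define the bounded functions
\[
f_\eta\coloneqq f\,I(\pi_j(T)\ge\eta),\qquad
f^\circ\coloneqq\frac{f_\eta\,I(V\text{ is not an atom})}{\pi_j(T)},\qquad
h\coloneqq f_\eta-f^\circ .
\]
Then $\E[h\mid T]=0$. For large $n$, let $P'$ give each stage~1 patient the density $1+\epsilon_ih/(2\sqrt n)$ with respect to $P_j$, and leave stage~2 unchanged. Both arms of cohort $j$ still have OS distribution $F_j$. The likelihood ratio of $P'$ satisfies
\begin{equation}\label{eq:Lprime}
L'=\exp\{S[h]-\kappa+o_P(1)\},\qquad L'\le e^{S[h]},
\end{equation}
for a constant $\kappa$.

For each stage~1 cohort, we now build a table with $n^3$ independent rows and one column per arm. In each row, draw a death time from $F_j$. Then draw a course for each arm from its law under $P'$, conditionally on that death time. Give each arm the empirical law of its column. The two OS distributions coincide exactly, so the resulting law is in $H_0^{OS}$.

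Almost surely, a record that is not an atom of $P_j$ occurs at most once in a column, and so determines the death time. For all other records, $f^\circ=0$. Hence $S[f^\circ]$ is a function of the tables and the interim records. Two patients use the same row with probability $O(1/n)$, so the averaged law of the courses is within $O(1/n)$ of $P'$ in total variation.

Apply Lemma~\ref{lem:rule} to $e^{S[f^\circ]}\wedge b$ and transfer the conclusion to $P'$. By \eqref{eq:Lprime}, $e^{S[f^\circ]}$ is bounded in $L^2(P')$, so we may let $b\to\infty$. This gives
\[
\limsup_{n\to\infty}\ \sup_\xi\ \E\bigl[\xi L'e^{S[f^\circ]}(\phi_1-\phi_0)\bigr]\le0 .
\]
Since $h+f^\circ=f_\eta$, \eqref{eq:Lprime} shows that $L'e^{S[f^\circ]}-e^{-\kappa}e^{S[f_\eta]}\to0$ in $L^1$. Thus \eqref{eq:star} holds with $S[f_\eta]$ in place of $v\cdot B$.

By \eqref{eq:pi}, $\E(S[f]-S[f_\eta])^2\to0$ as $\eta\to0$, uniformly in $n$. Since $|f_\eta|\le|f|$, the exponential moments of $S[f_\eta]$ are bounded uniformly in $n$ and $\eta$. Hence $\sup_n\E|e^{S[f]}-e^{S[f_\eta]}|\to0$, and \eqref{eq:star} follows. \qed

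\subsection{Proof of Theorem~\ref{thm:many}}

In this setting, even an investigator who knows all intensities cannot in general predict $B$. We show that such an investigator can nevertheless choose a weight whose conditional expectation, given the final data, is close to $e^{v\cdot B}$. We need the following approximation.

\begin{lemma}\label{lem:complete}
Fix a stage~1 cohort and assume (R). Let $\theta\sim\Pi_j$, and let $\mathbf O=(O_1,\dots,O_m)$ be the censored outcomes of $m$ conditionally independent living patients with intensity $\theta$. Let $f$ be a bounded function of one outcome, and put $b_m\coloneqq m^{-1}\sum_{l\le m}f(O_l)-\E f(O_1)$. For every $\eta>0$, there are centred functions $h_m(\theta)$, bounded uniformly in $m\ge1$, such that
\[
\E\bigl(\E[h_m(\theta)\mid\mathbf O]-b_m\bigr)^2\le\eta^2\qquad\text{for all }m .
\]
\end{lemma}

\begin{proof}
With $h_m(\theta)=\E[f(O_1)\mid\theta]-\E f(O_1)$, the left side is at most $\E(h_m-b_m)^2\le C/m$. This settles all but finitely many $m$. For a fixed $m$, it suffices to show that the functions $\E[h(\theta)\mid\mathbf O]$ with bounded $h$ are dense among the symmetric square-integrable functions of $\mathbf O$. Centring $h$ afterwards can only reduce the error.

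Write $u=u_j$ and $c=c_{j1}$. The outcome space is $[u,c]\cup\{*\}$, where the isolated point $*$ denotes survival beyond $c$. Let $\nu$ be Lebesgue measure plus a unit mass at $*$. An outcome has the $\nu$-density
\[
p_\theta(t)=\theta(t)\exp\Bigl(-\int_u^t\theta\Bigr),\qquad p_\theta(*)=\exp\Bigl(-\int_u^c\theta\Bigr).
\]
These densities are bounded above and away from zero, uniformly on the support of $\Pi_j$. Square integrability under the law of $\mathbf O$ is therefore equivalent to square integrability under $\nu^m$.

Let $\zeta$ be symmetric and orthogonal to all $\E[h(\theta)\mid\mathbf O]$. Then $\int\zeta\,p_\theta^{\otimes m}\,d\nu^m=0$ for $\Pi_j$-almost all $\theta$. By continuity, this holds on the support, and hence on a ball around some $\theta_0$.

A positive continuous density $p$ corresponds to the intensity $p(t)/\{p(*)+\int_t^cp\}$, which depends continuously on $p$. So if $w$ is continuous with $\int w\,d\nu=0$, then $p_{\theta_0}+\delta w$ corresponds to an intensity in the ball for small $|\delta|$. The polynomial $\delta\mapsto\int\zeta\,(p_{\theta_0}+\delta w)^{\otimes m}d\nu^m$ thus vanishes identically. By homogeneity and continuity, $\int\zeta\,w^{\otimes m}d\nu^m=0$ for every continuous $w$.

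As $\zeta$ is symmetric, polarization gives $\int\zeta\,(w_1\otimes\dots\otimes w_m)\,d\nu^m=0$ for all continuous $w_1,\dots,w_m$. These products span a dense subspace of $L^2(\nu^m)$. Hence $\zeta=0$.
\end{proof}

We now verify \eqref{eq:star}. Fix $v\in\mathbb R^2$ and $\eta\in(0,1)$. All sums below run over the stage~1 strata of living patients. Let $\theta_g$ and $\mathbf O_g$ be the intensity and the censored outcomes of stratum $g$, and put $w_g\coloneqq e_g/(2\sqrt n)$.

\medskip\noindent\textsc{Decomposition of $B$.}
The intensities are independent of $\F$. Given $\F$, the pairs $(\theta_g,\mathbf O_g)$ are therefore independent and distributed as in Lemma~\ref{lem:complete}. Let $b_g$ and $h_g$ be the functions from that lemma for $f=v\cdot s_j$ and $m=m_g$, and put $\tilde b_g\coloneqq\E[h_g(\theta_g)\mid\mathbf O_g,\F]$. Stage~2 contributes zero to $B$, and the contribution of deceased patients is $\F$-measurable. Thus
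\[
v\cdot B=Q+\sum_gw_gb_g,\qquad Q\coloneqq\E[v\cdot B\mid\F].
\]
By Jensen's inequality and \eqref{eq:moments}, $Q$ has bounded exponential moments.

\medskip\noindent\textsc{Size of the imbalances.}
The imbalance of state $x$ is a sum of $n_j$ independent symmetric variables in $\{-1,0,1\}$, each with variance at most $2p_{jx}$. Its second moment is at most $2n_jp_{jx}$, and its fourth moment is at most $2n_jp_{jx}+3(2n_jp_{jx})^2$. Hence $\E\sum_gw_g^2\le C$ and $\E\sum_gw_g^4\to0$. We can choose $\delta_n\to0$ so slowly that the $\F$-measurable event
\[
\mathcal E\coloneqq\Bigl\{\sum_gw_g^2\le1/\eta,\ \max_g|w_g|\le\delta_n\Bigr\}
\]
satisfies $\Prob(\mathcal E^c)\le C\eta+o(1)$. Here and below, $C$ does not depend on $\eta$.

\medskip\noindent\textsc{The weight.}
Put $\kappa_g\coloneqq\E[\Var(h_g\mid\mathbf O_g,\F)\mid\F]$ and
\[
G_n\coloneqq I(\mathcal E)\exp\Bigl\{Q+\sum_gw_gh_g(\theta_g)-\frac12\sum_gw_g^2\kappa_g\Bigr\}.
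\]
This is a function of the drawn law and the interim records. For fixed $\eta$, Hoeffding's lemma applied conditionally on $\F$ shows that it is bounded in $L^2$. So Lemma~\ref{lem:rule} applies with $\mathcal P=\mathcal P^M$. Let $\mathcal O$ be generated by the data at $\tau_1$. Since $\xi(\phi_1-\phi_0)$ is $\mathcal O$-measurable, we obtain
\begin{equation}\label{eq:posterior}
\limsup_{n\to\infty}\ \sup_\xi\ \E\bigl[\xi\,\E(G_n\mid\mathcal O)\,(\phi_1-\phi_0)\bigr]\le0 .
\end{equation}

\medskip\noindent\textsc{The weight given the final data.}
Given $\mathcal O$, the $\theta_g$ are independent. As the $h_g$ are uniformly bounded,
\[
\log\E\bigl[e^{w_gh_g}\mid\mathcal O\bigr]=w_g\tilde b_g+\tfrac12w_g^2\Var(h_g\mid\mathbf O_g,\F)+O(|w_g|^3).
\]
On $\mathcal E$, and for fixed $\eta$, the remainders sum to $O(\delta_n)$. Given $\F$, the sum $\sum_gw_g^2\{\Var(h_g\mid\mathbf O_g,\F)-\kappa_g\}$ is centred and has variance $O(\delta_n^2)$ on $\mathcal E$. Consequently,
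\[
\E(G_n\mid\mathcal O)=I(\mathcal E)\exp\{v\cdot B+\Delta+o_P(1)\},\qquad\Delta\coloneqq\sum_gw_g(\tilde b_g-b_g).
\]
Both $\E(G_n\mid\mathcal O)$ and $I(\mathcal E)e^{v\cdot B+\Delta}$ are bounded in $L^2$, so their difference tends to zero in $L^1$.

Given $\F$ and on $\mathcal E$, the variable $\Delta$ is a sum of independent centred terms of size $O(\delta_n)$. Its variance is at most $\eta^2\sum_gw_g^2\le\eta$. Hence $\E[e^{2\Delta}\mid\F]\le e^{2\eta+o(1)}$ and $\E[e^\Delta\mid\F]\ge1$ on $\mathcal E$, which gives
\[
\limsup_{n\to\infty}\E\bigl(I(\mathcal E)e^\Delta-1\bigr)^2\le C\eta+e^{2\eta}-1 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:moments},
\[
\limsup_{n\to\infty}\E\bigl|\E(G_n\mid\mathcal O)-e^{v\cdot B}\bigr|\le C\sqrt\eta .
\]
Combining this with \eqref{eq:posterior} and letting $\eta\to0$ proves \eqref{eq:star}. \qed

\end{document}
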